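# Restructuring Probabilistic Circuits with the Distributive Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang, Arenas and Van den Broeck showed that a structured probabilistic circuit (PC) with $n$ variables and hidden state size $h$ can be rebuilt on any target vtree with $O(nh^{M'})$ edges, where $M'$ is the cardinality of a valid labelling of that vtree. Their proof passes through an augmented circuit, an equivalent Bayesian network and d-separation. We give a short proof of the full theorem that needs none of these and imports no results. It rests on one observation about connected components of the source vtree, followed by the distributive law. We also obtain the two applications, circuit multiplication and depth reduction, by bracketing a matrix product, with no labellings to construct. For contiguous circuits with vtree depth $d$, this lowers the exponent in the multiplication bound from $12d$ to $3d$.

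## 1 INTRODUCTION

Exact inference is out of reach for most expressive generative models. Probabilistic circuits (PCs) make it tractable by computing a distribution with sums and products that obey structural constraints (Darwiche, 2003; Poon and Domingos, 2011). In a *structured* PC, all products split their variables according to one binary tree, the *vtree*. This tree governs both the depth of the circuit and which other circuits it can readily be multiplied with.

Zhang et al. (2025) asked what it costs to change the vtree while keeping the distribution. Their main theorem (Theorem 3.8 in their paper) bounds this cost in terms of separators in the source vtree that label the nodes of the target vtree. Each sum node of their new circuit computes a conditional distribution. Their proof must therefore build a joint model with latent variables, show that it agrees with the circuit, and establish conditional independencies in it.

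We let the new nodes compute something simpler. Multiplied out, the source circuit is a sum of products with one factor per vtree edge. A separator cuts a region out of the vtree, and we keep only the factors that touch this region. The resulting partial sums satisfy the required recurrence term by term, so no probabilistic reasoning is needed. One rescaling at the end makes the result a PC.

This paper contains: (1) a self-contained proof of the restructuring theorem for every valid labelling, with explicit constants (Section 3); (2) a single argument for multiplying contiguous circuits, covering linear and bounded-depth vtrees whether or not the second circuit is structured (Section 4); and (3) a direct proof of depth reduction (Section 5). The proof of the main theorem is complete at the end of Section 3.2.

## 2 PROBABILISTIC CIRCUITS

**Notation.** The variables are $\mathbf X=\{X_1,\dots,X_n\}$ with $n\ge2$, and $\mathbf x$ is an assignment to them. Integrals over discrete variables are sums. Running times count arithmetic operations.

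**Definition 2.1 (Probabilistic Circuit).** A *weighted circuit* $\mathscr A$ is a rooted DAG in which each node $t$ computes a function $p_t$:

- a leaf computes a non-negative multiple of a univariate distribution;
- a product node multiplies its children;
- a sum node computes $\sum_c\theta_{tc}\,p_c$ over its children $c$, with weights $\theta_{tc}\ge0$.

It is a *PC* if its leaves are distributions and the weights at each sum node add up to one. Its output $p_{\mathscr A}$ is the function at the root, and its size $|\mathscr A|$ counts edges. The *scope* of a node is the set of variables at the leaves below it.

We keep the conventions of Zhang et al. (2025). Children of sums are products, and a product has two children, each a sum or a leaf. After adding one edge if necessary, the root is a sum. All circuits are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes).

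**Definition 2.2 (Structured Circuit).** A *vtree* $V$ is a rooted full binary tree whose leaves are the variables. Let $\mathbf X_v$ be the set of leaves below node $v$. A circuit is *structured*, and *respects* $V$, if each product splits its scope into $\mathbf X_l$ and $\mathbf X_r$ for some siblings $l,r$ of $V$. Let $\mathrm{prod}(v)$ be the set of products with scope $\mathbf X_v$. The *hidden state size* is $h=\max_v|\mathrm{prod}(v)|$.

It suffices to construct weighted circuits, by a standard rescaling (Peharz et al., 2015).

**Lemma 2.3 (Normalization).** *A weighted circuit with nonzero output can be turned into a PC with proportional output in linear time, by deleting nodes and edges and rescaling weights and leaves.*

*Proof.* Let $m_t$ be the integral of $p_t$ over its scope. Then $m_t=m_{c_1}m_{c_2}$ at a product and $m_t=\sum_c\theta_{tc}m_c$ at a sum. By induction, $m_t=0$ only if $p_t\equiv0$. Delete these nodes, all edges of weight zero, and whatever becomes unreachable. Every surviving product keeps both children. Divide each leaf $t$ by $m_t$ and replace $\theta_{tc}$ by $\theta_{tc}m_c/m_t$. The weights at each sum now add up to one, and each node $t$ computes $p_t/m_t$. ∎

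## 3 PC RESTRUCTURING

Fix a PC $\mathscr A$ of hidden state size $h$ respecting $V$, and a target vtree $W$. We first multiply out $\mathscr A$ and then regroup the result along $W$.

### 3.1 Structured PCs as Sums of Products

For a node $v\in V$ with parent $u$, let $P_v$ be the column vector, indexed by $i\in\mathrm{prod}(u)$, whose entry $P_v(i)$ is the function at the child of $i$ with scope $\mathbf X_v$. If $v$ is the root, $P_v$ has the single entry $p_{\mathscr A}$.

If $v$ has children $l,r$, the entries of $P_v$ are computed by sum nodes. Let $T_v(i,j)$ be the weight from the $i$-th of these to $j\in\mathrm{prod}(v)$, or zero if there is no such edge. By definition of the circuit,

$$P_v(i)=\sum_{j\in\mathrm{prod}(v)}T_v(i,j)\,P_l(j)\,P_r(j).\tag{1}$$

Substitute (1) into itself from the root down, calling the summation index at $v$ by the name $z_v$. Each term has a factor $T_v(z_u,z_v)$ for every edge $uv$ leading down to an inner node, and a factor $P_v(z_u)$ for every edge $uv$ leading down to a leaf. It also has a weight of the root sum, which we absorb into the factor of one edge at the root. Thus

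$$p_{\mathscr A}=\sum_{\mathbf z}\ \prod_{e\text{ edge of }V}\phi_e .\tag{2}$$

Each $\phi_e$ is non-negative and involves only the variables at the two ends of $e$. An inner node $v$ carries the index $z_v$, which has at most $h$ values, and a leaf $X_j$ carries $x_j$.

### 3.2 Recursive PC Restructuring

A set of nodes *blocks* a path if it contains a node of the path, endpoints included. The following hypothesis is Definition 3.7 of Zhang et al. (2025). Their Bayesian network has graph $V$, so we state it for $V$ itself.

**Definition 3.1 (Valid Labelling).** A *valid labelling* gives each $w\in W$ a set $\mathbf C_w$ of inner nodes of $V$. The root gets $\varnothing$, and a leaf gets its parent in $V$. With paths taken in $V$, and with $l,r$ the children of $w$ when $w$ is inner:

1. $\mathbf C_w$ blocks every path from $\mathbf X_w$ to $\mathbf X\setminus\mathbf X_w$;
2. $\mathbf C_l$ blocks every path from $\mathbf X_l$ to $\mathbf C_r\cup\mathbf C_w$;
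3. $\mathbf C_r$ blocks every path from $\mathbf X_r$ to $\mathbf C_l\cup\mathbf C_w$.

Given such a labelling, let the *region* $R_w$ be the union of those components of $V-\mathbf C_w$ that meet $\mathbf X_w$. Let $E_w$ be the set of edges of $V$ with an end in $R_w$. Define

$$F_w=\sum_{R_w}\ \prod_{e\in E_w}\phi_e ,\tag{3}$$

where $\sum_R$ sums over the indices $z_v$ of the inner nodes $v\in R$.

By condition 1, $R_w\cap\mathbf X=\mathbf X_w$. Both ends of an edge in $E_w$ lie in $R_w\cup\mathbf C_w$. So $F_w$ depends only on the variables $\mathbf X_w$ and the indices on $\mathbf C_w$. At the root of $W$ we have $R_w=V$, and $F_w=p_{\mathscr A}$ by (2). At a leaf $X_j$ we have $R_w=\{X_j\}$, and $F_w$ is the factor of the edge at $X_j$.

**Lemma 3.2.** *If $w\in W$ has children $l,r$, then*

$$F_w=\sum_{R_w\setminus(R_l\cup R_r)}\kappa_w\,F_l\,F_r,\tag{4}$$

*where $\kappa_w=\prod_{e\in E_w\setminus(E_l\cup E_r)}\phi_e$ does not depend on $\mathbf x$.*

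*Proof.* Put $\mathbf D=\mathbf C_l\cup\mathbf C_r\cup\mathbf C_w$. By conditions 2 and 3, $R_l$ and $R_r$ avoid $\mathbf D$, so their components are also components of $V-\mathbf D$. They share no component, because each component of $R_l$ meets $\mathbf X_l$ and $R_r$ does not. Hence $E_l\cap E_r=\varnothing$. All these components avoid $\mathbf C_w$ and meet $\mathbf X_w$, so they lie inside $R_w$.

The product in (3) is therefore $\kappa_w\prod_{E_l}\phi_e\prod_{E_r}\phi_e$. The indices on $R_l$ occur only in $\prod_{E_l}\phi_e$, and those on $R_r$ occur only in $\prod_{E_r}\phi_e$. Moving their sums inward gives (4). Finally, the edge at each leaf in $\mathbf X_w$ belongs to $E_l\cup E_r$, so $\kappa_w$ involves no $x_j$. ∎

Equation (4) describes one layer of products followed by one layer of sums. It remains to count them.

**Theorem 3.3 (Restructuring; Zhang et al., 2025, Theorem 3.8).** *Given a valid labelling of $W$, put*

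$$M=\max_w|\mathbf C_l\cup\mathbf C_r|,\qquad M'=\max_w|\mathbf C_l\cup\mathbf C_r\cup\mathbf C_w|,$$

*where $w$ ranges over inner nodes and $l,r$ are its children. Then $M'\le2M$, and $p_{\mathscr A}$ is computed by a PC respecting $W$ with hidden state size at most $h^M$ and size at most $3(n-1)h^{M'}$.*

*Proof.* Going up $W$, we build a node computing $F_w(\cdot,\mathbf c)$ for each assignment $\mathbf c$ to the indices on $\mathbf C_w$. If $w$ is a leaf, this node is a multiple of a leaf of $\mathscr A$.

If $w$ is inner, create a product node $F_lF_r$ for each assignment on $\mathbf C_l\cup\mathbf C_r$. There are at most $h^M$ of these. In (4), fix $\mathbf c$ and give any other unsummed index an arbitrary value. Collecting terms writes $F_w(\cdot,\mathbf c)$ as a non-negative combination of the product nodes whose assignments agree with $\mathbf c$. Take this combination as a sum node. Each sum edge at $w$ is determined by an assignment on $\mathbf C_l\cup\mathbf C_r\cup\mathbf C_w$, so there are at most $h^{M'}$ sum edges.

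Each of the $n-1$ inner nodes thus contributes at most $2h^M+h^{M'}\le3h^{M'}$ edges. The output is the distribution $p_{\mathscr A}$, and Lemma 2.3 turns the circuit into a PC with the same output. Lastly, $\mathbf C_w$ is empty at the root and is otherwise contained in the union of two sibling labels. So $|\mathbf C_w|\le M$ and $M'\le2M$. ∎

For example, let $V=(X_1,(X_2,(X_3,X_4)))$ have inner nodes $a,b,c$ from the top down. Let $W=((X_1,X_2),(X_3,X_4))$, and label both children $l,r$ of its root by $\{b\}$. Then $R_l=\{X_1,a,X_2\}$ and $R_r=\{X_3,c,X_4\}$, and the new circuit is

$$p_{\mathscr A}=\sum_{z_b}\Big(\sum_{z_a}\phi_{ab}\,\phi_{aX_1}\phi_{bX_2}\Big)\Big(\sum_{z_c}\phi_{bc}\,\phi_{cX_3}\phi_{cX_4}\Big).$$

*Remark 3.4 (Comparison).* The labellings, the two-layer layout and the count are those of Zhang et al. (2025). The simplification is in the correctness proof, which in their paper has three stages:

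1. Augment the circuit, check that it stays smooth and decomposable, and invoke the marginalization algorithm (their Proposition 3.2).
2. Identify the augmented circuit with a Bayesian network, using the induced-tree expansion of Zhao et al. (2016) and a case analysis of latent assignments (their Theorem 3.3).
3. Apply the d-separation theorem of Geiger et al. (1990) to justify both steps of a recurrence between conditional distributions.

Here the substitution (2), Lemma 3.2 and the rescaling in Lemma 2.3 replace all three stages, including the results they cite. Assignments of probability zero need no separate treatment in the recurrence, since we never condition.

*Remark 3.5.* The construction is efficient. Each nonzero weight is a sum of $\kappa_w$ over indices that lie on a forest. Summing out one leaf of that forest at a time takes $O(nh^2)$ operations per weight. The convention on leaf labels can also be dropped. With other labels satisfying conditions 1–3, $F_w(\cdot,\mathbf c)$ at a leaf is a non-negative combination of leaves of $\mathscr A$. The proof is then unchanged, provided univariate mixtures count as leaves.

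### 3.3 Corollaries

A PC is *deterministic* if, at every $\mathbf x$, each sum node has at most one positive child.

**Corollary 3.6.** *If $\mathscr A$ is deterministic, so is the PC of Theorem 3.3.*

*Proof.* Call $F_w(\cdot,\mathbf c)$ *unambiguous* if, at every $\mathbf x$, at most one term of (3) is positive. This holds at the root. Otherwise, take two positive terms $\mathbf z,\mathbf z'$ of (2) and a topmost $v$ with $z_v\ne z'_v$. Then $z_v$ and $z'_v$ are positive children of one sum node of $\mathscr A$.

Now let $F_w(\cdot,\mathbf c)$ be unambiguous, and consider its children that survive Lemma 2.3. Multiplying out (4) gives each term of (3) exactly once, so at most one of these children is positive at any $\mathbf x$. Both factors of each such child are again unambiguous. Indeed, two positive terms of one factor could be multiplied by a positive term of the other, which is nonzero and has disjoint scope. The claim follows by induction down $W$. ∎

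Before normalization, the construction uses only the laws of a commutative semiring. It therefore applies directly to circuits of the same form with signed or complex weights, and to logical circuits with $\vee,\wedge$ in place of $+,\times$.

## 4 PC MULTIPLICATION

To *multiply* PCs $\mathscr A$ and $\mathscr B$ over $\mathbf X$ is to construct a PC proportional to $p_{\mathscr A}p_{\mathscr B}$. As usual, we assume that this function is nonzero. We also assume that the product of two leaves on the same variable is a multiple of a leaf distribution and can be found at unit cost.

**Definition 4.1 (Contiguity).** A PC is *contiguous* if every scope is an interval $\{X_a,\dots,X_b\}$.

Let $\mathscr A$ be contiguous and respect $V$, and let $h\ge2$ bound its hidden state size. Draw $V$ with its leaves in the order $X_1,\dots,X_n$. Let $\lambda(v)$ be the largest number of left steps on a downward path from $v$, and let $\lambda$ be its value at the root. We use (1) in matrix form:

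$$P_v=T_v\,\mathrm{diag}(P_l)\,P_r.\tag{5}$$

**Lemma 4.2.** *If $\mathbf X_v=\{X_a,\dots,X_b\}$, then $P_v=N_a(x_a)\cdots N_b(x_b)$ for matrices whose entries are non-negative multiples of leaves of $\mathscr A$. Every dimension shared by consecutive matrices is at most $h^{\lambda(v)}$.*

*Proof.* At a leaf, take $P_v$ itself. At an inner node, take the products for $P_l$ and $P_r$ given by induction. Keeping only row $j$ of the first matrix for $P_l$ gives a product for $P_l(j)$. Placing these at most $h$ products block-diagonally gives a product for $\mathrm{diag}(P_l)$, with shared dimensions at most $h^{1+\lambda(l)}$.

The first matrix of this product has at most one nonzero entry per column, so multiplying it by $T_v$ preserves the form of the entries. Now append the product for $P_r$. The dimension at the junction is at most $h$, and $\lambda(v)=\max\{1+\lambda(l),\lambda(r)\}$. ∎

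We multiply by evaluating $\mathscr B$ on these matrices.

**Theorem 4.3.** *Let $\mathscr A$ be as above, and let $\mathscr B$ be any contiguous PC, structured or not. They can be multiplied in time and size $O(h^{3\lambda}|\mathscr B|)$. If $\mathscr B$ respects a vtree, so does the product.*

*Proof.* Put $k=h^\lambda$ and write $p_{\mathscr A}=N_1\cdots N_n$ by Lemma 4.2. Each matrix is rebuilt at most $\lambda\le k$ times in that construction, so it takes $O(nk^3)$ operations, and $n\le|\mathscr B|$.

For each leaf or sum node $q$ of $\mathscr B$ with scope $\{X_a,\dots,X_b\}$, we compute the entries of the matrix $H_q=p_q\,N_a\cdots N_b$. If $q$ is a leaf, these entries are leaves. If $q$ is a sum, let $c_1,c_2$ be the children of its child $c$, from left to right. Their scopes split the interval in two, so

$$H_q=\sum_c\theta_{qc}\,H_{c_1}H_{c_2}.$$

Each edge $qc$ costs at most $k^3$ product nodes and $3k^3$ edges, and these products split their scope as $c$ does. At the root, $H_q=p_{\mathscr B}p_{\mathscr A}$. Apply Lemma 2.3. ∎

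**Corollary 4.4.** *If $V$ is linear, the cost is $O(h^3|\mathscr B|)$. If $V$ has depth $d$, the cost is $O(|\mathscr A|^{3d}|\mathscr B|)$, which is quasi-polynomial for $d=O(\log n)$.*

*Proof.* A right-linear vtree has $\lambda=1$, and a left-linear one becomes right-linear when the variable order is reversed. In general $\lambda\le d$, and we may take $h\le|\mathscr A|$. ∎

*Remark 4.5.* This covers the cases treated separately in Theorems 4.4, 4.6 and 4.9 and Appendix C of Zhang et al. (2025), where the exponent for depth $d$ is $12d$. They record the linear case as $O(|\mathscr A|^2|\mathscr B|)$ by taking $h^4=O(|\mathscr A|^2)$, as holds for dense sum layers. The same step applies here. For sparse $\mathscr A$ we claim only $O(h^3|\mathscr B|)$, the bound they reach before that step.

## 5 PC DEPTH REDUCTION

Equation (5) holds with either child in the role of $l$. Expanding it along any downward path gives a matrix product, and we obtain small depth by bracketing this product evenly. The next theorem is the depth-reduction result of Zhang et al. (2025, Section 5), with explicit constants. Logarithms are in base two.

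**Theorem 5.1 (Depth Reduction).** *A structured PC with $n$ variables and hidden state size $h$ has an equivalent PC of size at most $3(n-1)h^3$ that respects a vtree of depth at most $3\log n$.*

*Proof.* We show by induction on $m=|\mathbf X_v|$ that the entries of $P_v$ can be computed together on a vtree of depth at most $3\log m$, with at most $3h^3$ edges per inner vtree node. The case $m=1$ is trivial.

For $m\ge2$, follow a path $v=v_1,\dots,v_k$ to a leaf, always entering a child with the most variables. Let $u_j$ be the other child of $v_j$ for $j<k$, and let $u_k=v_k$. The sizes $m_j=|\mathbf X_{u_j}|$ add up to $m$, and each is at most $m/2$. By (5),

$$P_v=L_1\cdots L_k,\qquad L_j=T_{v_j}\mathrm{diag}(P_{u_j})\ \ (j<k),\qquad L_k=P_{u_k}.$$

A bracketing of this product is a binary tree. Attaching the vtrees already built for the $u_j$ makes it a vtree on $\mathbf X_v$. Each matrix multiplication takes at most $h^3$ product nodes and $3h^3$ edges, with the entries of the $T_{v_j}$ absorbed into the sum weights.

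To choose the bracketing, lay intervals of lengths $m_1,\dots,m_k$ end to end on $[0,m)$ and mark their midpoints. Bisect recursively until each mark is alone in its cell. The bisections that separate marks define the bracketing. Mark $j$ is more than $m_j/2$ away from every other mark, so it is alone after $\lceil\log(m/m_j)\rceil+1$ bisections. This number is at most $3\log(m/m_j)$, because $m/m_j\ge2$. Each variable below $u_j$ therefore has depth at most

$$3\log(m/m_j)+3\log m_j=3\log m .$$

Take $v$ to be the root and apply Lemma 2.3. ∎

Sums and products alternate, so the circuit itself has depth at most $6\log n$.

## 6 RELATED WORK

The restructuring theorem, valid labellings, the preservation of determinism and both applications are due to Zhang et al. (2025). Theirs is the only earlier proof of the theorem that we know. Moving sums past factors is the classical principle of variable elimination (Dechter, 1999; Aji and McEliece, 2000), and it also underlies the Markov properties of graphical models. Darwiche (2003) and Chavira and Darwiche (2007) record such computations as circuits. Reading a structured circuit as a tensor factorization, as in (2), is also known (Loconte et al., 2024). Our contribution is to see that a valid labelling directly supplies nested regions with disjoint sets of factors, so that this principle alone proves the theorem.

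Changes of vtree have since been studied for other representations. Berkholz et al. (2026) and de Colnet and Szeider (2026) restructure tree decision diagrams in time polynomial in the input and output. The latter also treat tree tensor networks through the ranks of their cuts. The results on decision diagrams concern Boolean functions, and the rank-based construction permits negative coefficients, so neither yields Theorem 3.3.

The recurrence in Theorem 4.3 is the intersection construction of Bar-Hillel et al. (1961). Weighted and algebraic versions appear in Nederhof and Satta (2003) and Arvind et al. (2009, Theorem 5). Appendix C of Zhang et al. (2025) uses a version with conditional probabilities for linear vtrees. Lemma 4.2 is a non-negative form of the passage from hierarchical tensors to tensor trains (Grasedyck and Hackbusch, 2011). A similar copying step appears in Berkholz et al. (2026, Lemma 8).

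Depth reduction for general arithmetic circuits goes back to Valiant et al. (1983). Section 5 uses a familiar combination of heavy paths (Sleator and Tarjan, 1983) and the midpoint code of Gilbert and Moore (1959).

## 7 DISCUSSION

Once normalization is postponed, restructuring a PC amounts to regrouping one finite sum. The conditions on a valid labelling ensure that the regions of two siblings share no factor and lie inside the region of their parent, and the proof needs nothing more from them. Multiplication and depth reduction follow from the matrix identity (5). We have not addressed the questions of Zhang et al. (2025) on finding minimum labellings and on the optimality of the resulting circuits. The description by regions may be useful for the first of these.
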